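# The Query Complexity of Partial Riemannian Subgradients over Stiefel Manifolds at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized submanifold subgradient method of Cheung, Wang, Yue and So minimizes a weakly convex function over the Stiefel manifold $\mathrm{St}(n,p)$. It splits the columns into $\ell$ blocks and queries partial Riemannian subgradients on pairs of blocks. We determine how many such queries the best randomized algorithm needs. The blocks are balanced, and the Lipschitz constant, weak convexity modulus and initial gap are at most one. The task is to find an $\varepsilon$-nearly stationary point whose value exceeds the initial value by at most $1/2$. For each fixed, sufficiently small $\varepsilon$ and all $2\le\ell\le p\le n$, the answer is of order $\ell\min\{\ell,\,1+p^2/n\}$. If only single blocks may be queried and $n\ge 2p$, it is of order $\ell(1+p^2/n)$. Thus pairs are necessary for a dimension-free guarantee, but they bring no gain in order once $n\gtrsim p^2$. The lower bounds hold for smooth objectives and exact function values, and rest on a blockwise interpolation theorem. The upper bounds use a new method that infers unobserved derivatives from the curvature of the manifold. Its variance is controlled by a sharp Gaussian inequality for convex functions.

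## 1 Introduction

We study the problem

$$\min\ f(X)\quad\text{s.t.}\quad X\in\mathrm{St}(n,p):=\{X\in\mathbb R^{n\times p}:X^\top X=I\},\tag{1}$$

where $f$ is Lipschitz and weakly convex, but need not be smooth. Robust subspace recovery and orthogonal dictionary learning are standard examples [LCD+21].

For large instances, it is attractive to work with a few columns at a time. The randomized submanifold subgradient method (RSSM) of Cheung, Wang, Yue and So [CWYS24] partitions the columns into $\ell$ blocks. It draws two blocks and steps along a *partial Riemannian subgradient*, that is, a subgradient on the submanifold where all other columns are frozen. Its iteration bound does not involve $n$ or $p$.

In Euclidean space, $\ell$ partial subgradients make up a full one. Here the derivative along a rotation that mixes two blocks appears only when those two blocks are queried together, so assembling a full subgradient takes $\binom\ell2$ queries. This raises two questions. Is the quadratic cost necessary? Are pairs needed at all?

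Counting missing coordinates does not answer either question. When $n>p$, a rotation of two blocks is a commutator of single-block motions, as is familiar from sub-Riemannian geometry [Mon02]. Queries at nearby points therefore carry information about derivatives that no query returns.

Earlier work on coordinate-type methods under orthogonality constraints gives convergence guarantees for particular algorithms. These include Givens rotations [SC13], tangent subspace descent [GHN22], row updates [Yua23, HJM24] and random submanifolds [HPT25]. For RSSM, the first version of [CWYS24] gives $\mathcal O(\ell^4\varepsilon^{-4})$ iterations, and a revised version gives $\mathcal O(\ell^{2/3}\varepsilon^{-4})$. Both analyses use a metric that depends on the partition, so their powers of $\ell$ cannot be compared directly with ours.

We use the partition-independent stationarity measure of [DD19, LCD+21], for which $\mathcal O(\varepsilon^{-4})$ full subgradients suffice. Li and Pan [LP26] recently proved that this rate is optimal in Euclidean space, even for randomized algorithms. Their oracle returns the whole subdifferential, so the cost of working in blocks does not arise. We know of no earlier lower bound for the oracle of [CWYS24].

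Our results concern the normalized problem of §2.2, with balanced blocks. The output must be nearly stationary, and its value may exceed the initial value by at most $1/2$.

- For every fixed small accuracy, we determine the complexity of pair queries up to a factor independent of $n$, $p$ and $\ell$ (Theorem 4.8). If $n\le p^2/\ell$, then $\Omega(\ell^2)$ queries are necessary. No stepsize rule, sampling rule, momentum or variance reduction can remove this cost from RSSM.
- We do the same for single-block queries when $n\ge2p$. A new method needs only $\mathcal O(\ell\varepsilon^{-4})$ of them when $n\ge p^2\varepsilon^{-4}$. In contrast, forbidding even one pair of blocks rules out any bound that is independent of $n$ and $p$ (Corollary 4.9).
- We prove two tools. Theorem 4.1 bounds the rotational derivatives of a convex function in Gaussian space. Theorem 4.5 shows that a non-gradient vector field can be matched by a gradient on a prescribed family of partial queries.

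Table 1 summarizes the bounds. They are sharp in $n$, $p$ and $\ell$; we do not claim that they are sharp in $\varepsilon$.

Table 1: Order of the optimal number of queries at fixed small accuracy. The first row assumes $n\ge2p$.

| Query | $n\le p^2/\ell$ | $p^2/\ell\le n\le p^2$ | $n\ge p^2$ |
|---|---|---|---|
| one block | $\ell p^2/n$ | $\ell p^2/n$ | $\ell$ |
| two blocks (as in RSSM) | $\ell^2$ | $\ell p^2/n$ | $\ell$ |

## 2 Notation and Preliminaries

Throughout, $n\ge p\ge2$. For matrices and linear maps, $\|\cdot\|$ is the Frobenius (Hilbert–Schmidt) norm and $\|\cdot\|_{\mathsf{op}}$ is the operator norm. We write $\mathrm{sym}$ and $\mathrm{skew}$ for the symmetric and skew-symmetric parts, and $\mathrm{Skew}(p)$ for the space of skew-symmetric $p\times p$ matrices. If $Z$ has full column rank, then $Z^+:=(Z^\top Z)^{-1}Z^\top$. For $C\subseteq[p]$, the matrix $X_C$ consists of the columns of $X$ indexed by $C$.

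### 2.1 Weakly Convex Functions on Stiefel Manifolds

A function $f$ is $\tau$-weakly convex if $f+\frac\tau2\|\cdot\|^2$ is convex. Fix $X^0\in\mathrm{St}(n,p)$. Let $\mathcal F$ be the class of $1$-Lipschitz, $1$-weakly convex functions on $\mathbb R^{n\times p}$ with $f(X^0)-\min_{\mathrm{St}(n,p)}f\le1$.

The projection onto the tangent space at $X$ is $\mathcal P_X(\xi)=\xi-X\,\mathrm{sym}(X^\top\xi)$. The polar retraction of a tangent vector $\eta$ is $\mathrm{Retr}_X(\eta)=(X+\eta)(I+\eta^\top\eta)^{-1/2}$. For $X,W\in\mathrm{St}(n,p)$, $f\in\mathcal F$ and $\xi\in\partial f(X)$, we have

$$\|\mathrm{Retr}_X(\eta)-W\|\le\|X+\eta-W\|,\tag{2}$$

$$f(W)\ge f(X)+\langle\mathcal P_X(\xi),W-X\rangle-\|W-X\|^2;\tag{3}$$

see [LCD+21, Lemma 1 and Theorem 1]. Set $\lambda=1/6$ and define

$$f_\lambda(X):=\min_{W\in\mathrm{St}(n,p)}\{f(W)+3\|W-X\|^2\},\qquad\Theta(X):=6\|\widehat X-X\|,$$

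where $\widehat X$ is the minimizer. It is unique by [CWYS24, Lemma 4.5] with $\ell=2$. The definition and the Lipschitz property give

$$f(X)-f(\widehat X)\ge3\|\widehat X-X\|^2,\qquad\|\widehat X-X\|\le\tfrac13,\qquad f_\lambda\le f\le f_\lambda+\tfrac1{12}.\tag{4}$$

Suppose that $f\in\mathcal F$ has a $2$-Lipschitz gradient. Then $\operatorname{grad}f(X):=\mathcal P_X(\nabla f(X))$ is $4$-Lipschitz on $\mathrm{St}(n,p)$. Optimality of $\widehat X$ gives $\|\operatorname{grad}f(\widehat X)\|\le\Theta(X)$, and hence

$$\|\operatorname{grad}f(X)\|\le2\Theta(X).\tag{5}$$

### 2.2 Oracle Model

An instance is a function $f\in\mathcal F$ together with a Borel selection $\widetilde\nabla f(X)\in\partial f(X)$. In line with [CWYS24, Assumption 3.4], the selection does not depend on the columns queried.

**Definition 2.1** (Partial Riemannian Subgradient Oracle). *A query is a pair $(X,C)$ with $X\in\mathrm{St}(n,p)$ and $\varnothing\ne C\subseteq[p]$. The reply consists of $f(X)$ and $\Pi_{X,C}(\widetilde\nabla f(X))$, where*

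$$\Pi_{X,C}(\xi):=X_C\,\mathrm{skew}(X_C^\top\xi_C)+(I-XX^\top)\xi_C.$$

This is the oracle of [CWYS24, §3.2] with function values added. Our upper bounds do not use the values. An algorithm chooses its queries, and its output in $\mathrm{St}(n,p)$, as arbitrary Borel functions of a random seed and the earlier replies.

**Definition 2.2** ($\varepsilon$-Solution). *A point $X\in\mathrm{St}(n,p)$ is an $\varepsilon$-solution if $\Theta(X)\le\varepsilon$ and $f(X)\le f(X^0)+\frac12$.*

The second condition excludes saddle points and maximizers that lie far above the starting value. Our lower bounds use it.

Fix a partition $C_1,\dots,C_\ell$ of $[p]$ with $2\le\ell\le p$ and $1\le|C_i|\le\lceil p/\ell\rceil$. Let $\mathsf T_1(\varepsilon)$ be the least $T$ for which some algorithm, making at most $T$ queries on sets $C_i$, returns an $\varepsilon$-solution with probability at least $2/3$ on every instance. Define $\mathsf T_2(\varepsilon)$ in the same way, with the sets $C_i\cup C_j$, $i\ne j$. A reply for $C_i\cup C_j$ determines the reply for $C_i$, so $\mathsf T_2\le\mathsf T_1$.

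## 3 Single-Block Subgradient Method

### 3.1 Recovering the Unobserved Component

Let $r:=n-p\ge p$. A Riemannian subgradient at $Y$ has the form

$$\mathcal P_Y(\xi)=YA+H,\qquad A=\mathrm{skew}(Y^\top\xi),\quad H=(I-YY^\top)\xi.\tag{6}$$

The $\ell$ single-block queries at $Y$ reveal $H$, but not the off-diagonal blocks of $A$. We choose $Y$ at random near the current iterate, in such a way that $A$ can be estimated from $H$.

The perturbation uses a random matrix $B\in\mathbb R^{r\times p}$ with the following law $\mathcal D$.

- If $r<16p$, then $B/\sqrt r$ is uniform on $\mathrm{St}(r,p)$.
- If $r\ge16p$, then $B$ is standard Gaussian, conditioned on having all singular values in $[\sqrt r-2\sqrt p,\sqrt r+2\sqrt p]$. This event has probability at least $1-2e^{-p/2}>1/4$ [DS01, Theorem II.13].

In both cases, the singular values of $B$ lie in $[\frac12\sqrt r,\frac32\sqrt r]$. Below, $X_\perp$ denotes an orthonormal basis of the orthogonal complement of the column space of $X$.

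---

**Algorithm 1** Single-Block Subgradient Method ($n\ge2p$)

**Input:** $X^0$, a radius $\delta\in(0,1]$, a stepsize $\gamma>0$ and a horizon $K$. Put $\sigma:=\delta/(2\sqrt{rp})$.

For $k=0,\dots,K-1$, write $X=X^k$ and do the following.

1. Draw $B\sim\mathcal D$. Set $Z:=\sigma X_\perp B$, $S:=(I+Z^\top Z)^{-1/2}$ and $Y:=(X+Z)S$.
2. Query $(Y,C_1),\dots,(Y,C_\ell)$ and assemble $H:=(I-YY^\top)\widetilde\nabla f(Y)$.
3. Set $g^k:=(I-XX^\top)H-X\,\mathrm{skew}(Z^+HS)$.
4. Set $X^{k+1}:=\mathrm{Retr}_X(-\gamma g^k)$.

**Output:** $X^k$, with $k$ uniform on $\{0,\dots,K-1\}$.

---

### 3.2 Per-Iteration Complexity and Block Updates

The matrix $X_\perp$ need not be formed, since $X_\perp B$ can be sampled from a Gaussian matrix multiplied by $I-XX^\top$. An iteration therefore costs $\mathcal O(np^2)$ operations in expectation. This is $\mathcal O(np^2/\ell)$ per query, as for RSSM [CWYS24, Proposition 3.5].

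Algorithm 1 changes all columns at once. The next proposition shows that this can be simulated by feasible block updates.

**Proposition 3.1** (Travel by Block Updates). *Any $X\in\mathrm{St}(n,p)$ can be moved to any $X'\in\mathrm{St}(n,p)$ by $\binom\ell2+\ell$ feasible updates, each altering at most two blocks. If $n\ge2p$, then $2\ell$ feasible single-block updates suffice.*

*Proof.* Write $X_i$ for the $i$-th block of the current point. Suppose that blocks $1,\dots,i-1$ already agree with $X'$. For each $j>i$ in turn, choose a new orthonormal basis of the span of $(X_i,X_j)$ in which $X_j$ is orthogonal to $X_i'$. This is possible because orthogonality to $X_i'$ imposes at most $|C_i|$ conditions. All blocks other than the $i$-th are then orthogonal to $X_i'$, and we may set $X_i=X_i'$.

Now let $n\ge2p$. The orthogonal complement of $X'$ and of the current blocks other than the $i$-th has dimension at least $|C_i|$. For each $i$ in turn, move block $i$ into this complement. The resulting point is orthogonal to $X'$, so its blocks can be replaced by those of $X'$ one at a time. □

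## 4 Theoretical Analysis

We begin with the inequality behind the threshold $n\approx p^2$. For an $r\times p$ Gaussian matrix $B$ with $r\ge p$, the quantity $\|B^\top\nabla\psi(B)\|^2$ can be of order $r\|\nabla\psi(B)\|^2$. For convex $\psi$, the skew-symmetric part obeys a bound that does not involve $r$.

**Theorem 4.1** (Rotational Derivative Inequality). *Let $\psi:\mathbb R^{r\times p}\to\mathbb R$ be convex, with a gradient of at most linear growth. If $B$ is standard Gaussian, then*

$$\mathbb E\|\mathrm{skew}(B^\top\nabla\psi(B))\|^2\le\frac{p-1}2\,\mathbb E\|\nabla\psi(B)\|^2.$$

*Equality holds for linear $\psi$.*

*Proof.* By mollification and dominated convergence, we may assume that $\psi$ is smooth, with derivatives of polynomial growth. For a smooth vector field $V$ of this kind, the second-order Stein formula (see [BZ21]) states that

$$\mathbb E(\langle B,V\rangle-\operatorname{div}V)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}((DV)^2).$$

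Fix $\Omega\in\mathrm{Skew}(p)$. The operator $J\xi:=\xi\Omega^\top$ is skew-adjoint. Take $V=J\nabla\psi$ and put $M=\nabla^2\psi\succeq0$. Then

$$\operatorname{div}V=\operatorname{tr}(JM)=0,\qquad\operatorname{tr}((DV)^2)=-\|M^{1/2}JM^{1/2}\|^2\le0.$$

Hence $\mathbb E\langle B^\top\nabla\psi,\Omega\rangle^2\le\mathbb E\|\nabla\psi\,\Omega^\top\|^2$, with equality if $M=0$. Sum over the orthonormal basis $\Omega=(e_ie_j^\top-e_je_i^\top)/\sqrt2$, $i<j$, for which $\sum\Omega^\top\Omega=\frac{p-1}2I$. □

### 4.1 Convergence of the Single-Block Method

Like randomized smoothing estimators [NS17], the direction $g^k$ rests on an integration by parts. Here it is carried out along rotations of the perturbation $Z$.

**Lemma 4.2** (Bias and Variance). *Let $n\ge2p$ and $f\in\mathcal F$. The direction $g$ computed by Algorithm 1 at $X$ is tangent at $X$ and satisfies*

$$\mathbb E\|g\|^2\le2+\frac{8000\,p^2}{n\delta^2}.\tag{7}$$

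*Moreover, for all $W\in\mathrm{St}(n,p)$ with $\|W-X\|\le1$,*

$$f(W)\ge f(X)+\langle\mathbb Eg,W-X\rangle-\|W-X\|^2-8\delta.\tag{8}$$

*Proof.* Tangency holds because $X^\top g$ is skew-symmetric. Let $\xi=\widetilde\nabla f(Y)$, and write $G:=\mathcal P_Y(\xi)=YA+H$ as in (6). Put $N:=\mathrm{skew}(Z^+\xi S)$. Since $Z^+Y=S$ and $\xi=YY^\top\xi+H$, we have $N=SAS+\mathrm{skew}(Z^+HS)$. Therefore

$$g+XN=(I-XX^\top)H+XSAS.$$

By (2), $\|Y-X\|\le\|Z\|\le\delta$. Also, $X^\top H=(X-Y)^\top H$, $\|S\|_{\mathsf{op}}\le1$ and $\|S-I\|_{\mathsf{op}}\le\delta^2/2$. Since $\|A\|^2+\|H\|^2\le1$, it follows that

$$\|g+XN\|\le1,\qquad\|g+XN-G\|\le3\delta.\tag{9}$$

*Step 1: $\mathbb EN=0$.* Write $Z=U\Sigma$ with $\Sigma=(Z^\top Z)^{1/2}$. Given $\Sigma$, the frame $U$ is uniform in the column space of $X_\perp$. For $\Omega\in\mathrm{Skew}(p)$, define

$$Z(t):=U\exp(t\Sigma^{-1}\Omega\Sigma^{-1})\Sigma,\qquad Y(t):=\mathrm{Retr}_X(Z(t))=(X+Z(t))S.$$

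Then $Y(t)$ has the same law as $Y$, and $Y'(0)=(Z^+)^\top\Omega S$. Weak convexity gives

$$f(Y(t))-f(Y)\ge t\langle N,\Omega\rangle-\mathcal O(t^2).\tag{10}$$

The remainder is uniform in $B$, because $\Sigma$ and $\Sigma^{-1}$ are bounded. The left-hand side has mean zero. Letting $t\to0$ from both sides shows that $\mathbb E\langle N,\Omega\rangle=0$.

*Step 2: proof of (8).* Apply (3) at $Y$, and use

$$f(Y)\ge f(X)-\delta,\qquad\langle G,X-Y\rangle\ge-\delta,\qquad\|W-Y\|^2\le\|W-X\|^2+3\delta.$$

Together with (9), this yields

$$f(W)\ge f(X)+\langle g+XN,W-X\rangle-\|W-X\|^2-8\delta.$$

Now take expectations.

*Step 3: proof of (7).* If $r<16p$, then $\|N\|^2\le\|Z^+\|_{\mathsf{op}}^2=4p/\delta^2\le64p^2/(r\delta^2)$.

Let $r\ge16p$, and define $\phi(B):=\sigma^{-1}f(\mathrm{Retr}_X(\sigma X_\perp B))$ on $\mathbb R^{r\times p}$. By Lemma A.1, $\phi$ is $2$-Lipschitz and $\psi:=\phi+5\sigma\|\cdot\|^2$ is convex.

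Almost surely, $\phi$ is differentiable at $B$. In that case, the derivative of $f(Y(t))$ at $t=0$ is $\sigma^{-1}\langle B^+\nabla\phi(B),\Omega\rangle$. By (10), it also equals $\langle N,\Omega\rangle$. Since $B^\top B$ is symmetric, we obtain

$$r\sigma N=\mathrm{skew}(rB^+\nabla\phi)=\mathrm{skew}(B^\top\nabla\psi)+\mathrm{skew}\big((rB^+-B^\top)\nabla\phi\big).$$

Under the unconditioned Gaussian law, $\mathbb E\|\nabla\psi\|^2\le(2+5\delta)^2\le49$. By Theorem 4.1, the first term on the right has second moment at most $25p$ under that law, and hence at most $100p$ under $\mathcal D$.

Each singular value $s$ of $B$ satisfies $|r/s-s|=|\sqrt r-s|(\sqrt r+s)/s\le6\sqrt p$. So the second term has norm at most $12\sqrt p$. Thus

$$\mathbb E\|N\|^2\le\frac{484p}{r^2\sigma^2}=\frac{1936\,p^2}{r\delta^2}.$$

In both cases, (7) follows from (9) and $r\ge n/2$. □

The next proposition is the Moreau envelope argument of [DD19, LCD+21], with a bias term and a bound on the objective value added.

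**Proposition 4.3.** *Let $f\in\mathcal F$, $\varepsilon\in(0,1]$, $\delta=10^{-5}\varepsilon^2$ and $\nu\ge1$. Consider the iteration $X^{k+1}=\mathrm{Retr}_{X^k}(-\gamma g^k)$. Suppose that, conditionally on the past, $g^k$ is tangent at $X^k$, satisfies (8) there, and has second moment at most $\nu$. Set*

$$\gamma=10^{-6}\varepsilon^2/\nu,\qquad K=\lceil20/(\gamma\varepsilon^2)\rceil=\mathcal O(\nu\varepsilon^{-4}).$$

*Then a uniformly chosen iterate among $X^0,\dots,X^{K-1}$ is an $\varepsilon$-solution with probability at least $2/3$.*

*Proof.* Let $\Delta^k=\widehat{X^k}-X^k$, and let $\mathbb E_k$ denote conditional expectation given the past. By (4) and (8), $\langle\mathbb E_kg^k,\Delta^k\rangle\le-2\|\Delta^k\|^2+8\delta$. By (2),

$$\begin{aligned}f_\lambda(X^{k+1})&\le f(\widehat{X^k})+3\|\Delta^k+\gamma g^k\|^2\\&\le f_\lambda(X^k)-\tfrac\gamma3\Theta(X^k)^2+48\gamma\delta+3\gamma^2\|g^k\|^2+\zeta_k.\end{aligned}\tag{11}$$

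Here $\zeta_k=6\gamma\langle g^k-\mathbb E_kg^k,\Delta^k\rangle$ are martingale differences with $\mathbb E\zeta_k^2\le4\gamma^2\nu$. Since $20\le\gamma K\varepsilon^2\le21$, we have

$$48\gamma K\delta+3\gamma^2K\nu+2\gamma\sqrt{K\nu}\le0.02.$$

Summing (11) therefore gives

$$\frac1K\sum_{k<K}\mathbb E\,\Theta(X^k)^2\le\frac{3\cdot1.02}{\gamma K}\le0.16\,\varepsilon^2,\qquad\max_{k<K}\mathbb E\big(f_\lambda(X^k)-f_\lambda(X^0)\big)_+\le0.02.$$

By (4), $f(X^k)>f(X^0)+\frac12$ implies $f_\lambda(X^k)-f_\lambda(X^0)>\frac5{12}$. Markov's inequality bounds the total failure probability by $0.16+0.05<1/3$. □

### 4.2 Blockwise Interpolation

The lower bound starts from an identity. For $A\in\mathrm{Skew}(p)$, let $A_{CC}$ be the principal submatrix indexed by $C$. Then

$$\Pi_{X,C}(XA)=X_CA_{CC}.\tag{12}$$

So the tangent field $X\mapsto XA$ is invisible to every query with $A_{CC}=0$, although its norm is $\|A\|$ everywhere. For $A\ne0$, this field is not a gradient. We show that, for many $A$, it agrees with the gradient of a quadratic on all queried columns.

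Let $E_j$ be the orthogonal projection of $\mathbb R^{n\times p}$ that keeps column $j$ and sets the others to zero. Let $\mathcal J_A$ be the operator $D\mapsto DA$, and let $\mathbb S$ be the space of self-adjoint operators on $\mathbb R^{n\times p}$. We first treat constraints that are spread evenly over the columns.

**Lemma 4.4.** *Let $P_1,\dots,P_p$ be orthogonal projections on $\mathbb R^{n\times p}$. Suppose that $\sum_i\operatorname{rank}P_i\le Q$ and $\beta_{ij}:=\operatorname{tr}(P_iE_j)\le2$ for all $i,j$. Then there are a subspace $\mathcal V\subseteq\mathrm{Skew}(p)$ of codimension at most $8Q$ and a linear map $\mathcal V\ni A\mapsto\mathcal H_A\in\mathbb S$ of Hilbert–Schmidt norm at most $4\sqrt Q$ such that*

$$E_i(\mathcal H_A-\mathcal J_A)P_i=0\qquad\text{for all }i\in[p],\ A\in\mathcal V.$$

*Proof.* Note that $\beta_{ij}\ge0$ and $\sum_{i,j}\beta_{ij}\le Q$. On the space of all operators $M$ on $\mathbb R^{n\times p}$, define

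$$\mathbf P(M):=\sum_iE_iMP_i,\qquad\mathbf T(M):=M^*,\qquad\mathbf S:=\mathbf{PTP}.$$

Then $\mathbf P$ is an orthogonal projection, and $\mathbf S$ is self-adjoint and preserves the range of $\mathbf P$. We have $\mathbf{PTPT}(M)=\sum_{i,j}E_iP_jME_jP_i$. The map $M\mapsto UMV$ has trace $\operatorname{tr}U\operatorname{tr}V$, so

$$\operatorname{tr}\mathbf S^2=\operatorname{tr}(\mathbf{PTPT})=\sum_{i,j}\beta_{ji}\beta_{ij}\le2Q.$$

Thus $\mathbf S$ has at most $8Q$ eigenvalues below $-1/2$. Let $\mathcal V$ consist of those $A$ for which $\mathbf P\mathcal J_A$ is orthogonal to the corresponding eigenvectors.

For $A\in\mathcal V$, the equation $M_A+\mathbf SM_A=\mathbf P\mathcal J_A$ has a solution in the range of $\mathbf P$ that is linear in $A$ and satisfies $\|M_A\|\le2\|\mathbf P\mathcal J_A\|$. Put $\mathcal H_A:=M_A+M_A^*$. Then $\mathbf P\mathcal H_A=\mathbf P\mathcal J_A$, and multiplying on the left by $E_i$ gives the required equations.

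Finally, $\|\mathcal H_A\|\le4\|\mathbf P\mathcal J_A\|$. For the matrix unit $A=e_je_i^\top$, we have $\|\mathbf P\mathcal J_A\|^2=\beta_{ij}$. Hence $A\mapsto\mathbf P\mathcal J_A$ has squared Hilbert–Schmidt norm at most $Q$ on $\mathbb R^{p\times p}$, and therefore on $\mathcal V$. □

To remove the hypothesis $\beta_{ij}\le2$, we adapt an idea of Cohen et al. [CLM+15], who showed that reweighting a few rows of a matrix makes all its leverage scores small. Here $p$ matrices must be reweighted at once, and the weights must be symmetric to preserve self-adjointness.

**Theorem 4.5** (Blockwise Interpolation). *Let $D^1,\dots,D^T\in\mathbb R^{n\times p}$ and $C^1,\dots,C^T\subseteq[p]$, and put $Q=\sum_t|C^t|$. Then there are a subspace $\mathcal V\subseteq\mathrm{Skew}(p)$ of codimension at most $9Q$ and a linear map $\mathcal V\ni A\mapsto\mathcal H_A\in\mathbb S$ of Hilbert–Schmidt norm at most $4\sqrt Q$ such that*

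$$(\mathcal H_AD^t)_{C^t}=(D^tA)_{C^t}\qquad\text{for all }t\in[T],\ A\in\mathcal V.\tag{13}$$

*Proof.* Let $m_i$ be the number of $t$ with $i\in C^t$, so that $\sum_im_i=Q$. Let $V_i:\mathbb R^{m_i}\to\mathbb R^{n\times p}$ map the standard basis to the corresponding matrices $D^t$. Then (13) says that $E_i(\mathcal H_A-\mathcal J_A)V_i=0$ for all $i$.

Fix $\eta>0$. For weights $w_{ij}=w_{ji}\in(0,1]$, put

$$U_i:=\sum_j\sqrt{w_{ij}}\,E_jV_i,\qquad\Gamma_i:=\eta I+U_i^*U_i,\qquad\Phi(w):=\sum_i\log\det\Gamma_i-\sum_{i\le j}\log w_{ij}.$$

Since $\det\Gamma_i\ge\eta^{m_i}$, the function $\Phi$ tends to infinity when any weight tends to zero. It therefore has a minimizer, which we fix.

Let $\mu_{ij}:=\operatorname{tr}(E_jU_i\Gamma_i^{-1}U_i^*)\ge0$. Then $\sum_j\mu_{ij}\le m_i$, and

$$w_{ij}\frac{\partial\Phi}{\partial w_{ij}}=\mu_{ij}+\mu_{ji}-1\quad(i<j),\qquad w_{ii}\frac{\partial\Phi}{\partial w_{ii}}=\mu_{ii}-1.$$

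At the minimizer, these quantities are nonpositive, and they vanish wherever the weight is below one. Hence $\mu_{ij}\le1$ for all $i,j$, and at most $Q$ pairs $i<j$ have $w_{ij}<1$.

Let $P_i$ be the spectral projection of $U_iU_i^*$ for the interval $[\eta,\infty)$. Then

$$\operatorname{rank}P_i\le m_i,\qquad P_i\preceq2U_i\Gamma_i^{-1}U_i^*,\qquad\|(I-P_i)U_i\|_{\mathsf{op}}\le\sqrt\eta.$$

So Lemma 4.4 applies and gives a map $A\mapsto\widetilde{\mathcal H}_A$. Restrict its domain by requiring $A_{ij}=0$ whenever $w_{ij}<1$. The codimension is now at most $9Q$. Define

$$\mathcal H_A:=\sum_{i,j}\sqrt{w_{ij}}\,E_i\widetilde{\mathcal H}_AE_j.$$

This operator is self-adjoint, and $\|\mathcal H_A\|\le\|\widetilde{\mathcal H}_A\|$. By construction, $E_i\mathcal H_AV_i=E_i\widetilde{\mathcal H}_AU_i$. The restriction on $A$ gives $E_i\mathcal J_AV_i=E_i\mathcal J_AU_i$. Consequently,

$$E_i(\mathcal H_A-\mathcal J_A)V_i=E_i(\widetilde{\mathcal H}_A-\mathcal J_A)(I-P_i)U_i,$$

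which has operator norm at most $(4\sqrt Q+1)\|A\|\sqrt\eta$.

Now let $\eta\to0$. Extend each map by zero on the orthogonal complement of its domain. Along a subsequence, the domains have a fixed dimension and converge, and the uniformly bounded maps converge too. The limits satisfy (13) and the stated bounds. □

### 4.3 Lower Bound for Randomized Algorithms

Random quadratics are a familiar source of lower bounds for gradient queries [BHSW20]. We use a localized one whose linear term is a hidden rotation.

Write $D=X-X^0$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,\frac12]$ and zero on $[1,\infty)$. For $\omega=(A,\mathcal H)\in\mathrm{Skew}(p)\times\mathbb S$, define

$$q_\omega(X):=\langle X^0A,D\rangle+\tfrac12\langle D,\mathcal HD\rangle,\qquad f_\omega(X):=\sqrt{1+\|D\|^2}+\chi(\|D\|)\,q_\omega(X).$$

Given $a>0$, we draw $\omega$ from the standard Gaussian law for the Euclidean norm

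$$|\omega|^2:=a^{-2}\big(p^2\|A\|^2+np\|\mathcal H\|^2\big).$$

**Lemma 4.6** (Hard Instances). *There are an absolute constant $a>0$ and an event $\mathcal G$ of probability at least $0.9$ on which the following hold.*

*(a) $f_\omega\in\mathcal F$.*

*(b) If $\varepsilon\le0.1$, then every $\varepsilon$-solution $X$ satisfies $\|X-X^0\|<\frac12$ and $\|\operatorname{grad}f_\omega(X)\|\le2\varepsilon$.*

*Proof.* We have $\mathbb E\|A\|\le a$. The operator $\mathcal H$ is $a/\sqrt{np}$ times the symmetric part of a standard Gaussian $np\times np$ matrix, so $\mathbb E\|\mathcal H\|_{\mathsf{op}}\le2a$ [DS01]. The event $\mathcal G:=\{\|A\|+\|\mathcal H\|_{\mathsf{op}}\le30a\}$ thus has probability at least $0.9$.

Put $h=\chi(\|D\|)q_\omega$. If the absolute constant $a$ is small enough, then on $\mathcal G$ the quantities $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|_{\mathsf{op}}$ are everywhere at most $0.1$.

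The function $\rho=\sqrt{1+\|D\|^2}$ is convex and $1$-Lipschitz, with $\|\nabla^2\rho\|_{\mathsf{op}}\le1$. On the support of $h$, we have $\|\nabla\rho\|\le1/\sqrt2$. Also, $f_\omega(X^0)=1$ and $f_\omega\ge0.9$. This proves (a), and shows that (5) applies.

If $\|D\|\ge\frac32$, then $f_\omega(X)>1.8$, so $X$ is not an $\varepsilon$-solution. On the manifold, $\mathrm{sym}(X^\top D)=\frac12D^\top D$. For $u=\|D\|^2\in[\frac14,\frac94]$, this gives

$$\|\operatorname{grad}\rho(X)\|^2\ge\frac{u-u^2/4}{1+u}\ge\frac16.$$

Hence $\|\operatorname{grad}f_\omega(X)\|>0.3$ in this range. Part (b) now follows from (5). □

**Theorem 4.7** (Lower Bound). *There is an absolute constant $c_0>0$ with the following property. Let $\kappa\in(0,1]$ and $0<\varepsilon\le c_0\sqrt\kappa$. Consider a randomized algorithm that queries arbitrary column sets $C^1,\dots,C^T$. Suppose that on every run:*

*(i) at least $\kappa\binom p2$ pairs of distinct columns are contained in none of the sets $C^t$;*

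*(ii) $Q:=\sum_t|C^t|\le c_0\kappa^2\min\{p^2,\ p+p^3/(n\varepsilon^2)\}$.*

*Then, for some $C^\infty$ function in $\mathcal F$, the algorithm returns an $\varepsilon$-solution with probability less than $1/5$.*

*Proof.* Assume $c_0\le2^{-10}$. Run the algorithm on $f_\omega$. If $f_\omega\notin\mathcal F$, stop it before it violates (i) or (ii). Fix the seed. Denote the query points by $Y^t=X^0+D^t$ and the output by $\bar X=X^0+\bar D$.

*Step 1: the conditional law.* Each reply is an affine function of $\omega$ whose coefficients are determined by the earlier replies. Let $\mathcal N$ be the common kernel of the linear parts of these functions.

Observing a linear function of a standard Gaussian vector determines its component orthogonal to the kernel and leaves its component in the kernel standard Gaussian. We apply this once per query, as in the usual conditioning technique [BM11]. Given all the replies, $\omega$ is then a fixed vector plus a standard Gaussian vector in $\mathcal N$. We fix the replies from now on.

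*Step 2: a large subspace of $\mathcal N$.* Put $m=\kappa\binom p2\ge\kappa p^2/4$. We claim that, on a subspace of $\mathrm{Skew}(p)$ of codimension at most $9c_0\kappa p^2+m/4$, there is a linear map $A\mapsto\mathcal H_A$ that satisfies (13) and

$$\|\mathcal H_A\|\le\tfrac12\|A\|,\qquad np\|\mathcal H_A\|^2\le512\,c_0\kappa\,p^2\varepsilon^{-2}\|A\|^2.\tag{14}$$

If $Q\le2c_0\kappa^2p$, require the queried columns of $A$ to vanish and take $\mathcal H_A=0$. This imposes at most $pQ\le2c_0\kappa p^2$ conditions.

Otherwise, (ii) gives $Q\le c_0\kappa^2p^2$ and $Q\le2c_0\kappa^2p^3/(n\varepsilon^2)$. Take the map of Theorem 4.5. At most $m/4$ of its squared singular values exceed $64Q/m$. On the orthogonal complement of their singular vectors, $\|\mathcal H_A\|^2\le256Q\|A\|^2/(\kappa p^2)$, which implies (14). This proves the claim.

Write $\omega_A=(A,\mathcal H_A)$, and impose the further linear conditions

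$$A_{C^tC^t}=0,\qquad q_{\omega_A}(Y^t)=0\qquad(t\in[T]).$$

By (i), the first family alone defines a space of dimension at least $m$. The second has $T\le Q\le c_0\kappa p^2$ members. Hence the remaining vectors $\omega_A$ form a space $\mathcal U$ of dimension

$$d\ge\tfrac34m-10c_0\kappa p^2\ge\kappa p^2/8>0.$$

Let $\omega_A\in\mathcal U$. By (13), the gradient $\nabla q_{\omega_A}(Y^t)=X^0A+\mathcal H_AD^t$ agrees with $Y^tA$ on the columns in $C^t$. By (12), it is annihilated by $\Pi_{Y^t,C^t}$. Since $q_{\omega_A}(Y^t)=0$, the product $\chi q_{\omega_A}$ also has zero value and zero partial Riemannian gradient at each query. Thus $\mathcal U\subseteq\mathcal N$.

*Step 3: the gradient at the output.* Suppose that $\|\bar D\|<\frac12$, so that $\chi=1$ near $\bar X$. Adding $\omega_A$ to $\omega$ changes $\operatorname{grad}f_\omega(\bar X)$ by

$$\mathcal L\omega_A:=\mathcal P_{\bar X}(\bar XA-\bar DA+\mathcal H_A\bar D).$$

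Since $\bar XA$ is tangent, (14) gives

$$\|\mathcal L\omega_A\|\ge\tfrac14\|A\|\ge s\,|\omega_A|,\qquad s^{-2}:=16a^{-2}p^2(1+512c_0\kappa\varepsilon^{-2}).$$

Condition further on the component of $\omega$ orthogonal to $\mathcal U$. The event $\|\operatorname{grad}f_\omega(\bar X)\|\le2\varepsilon$ then confines a standard Gaussian vector in $\mathcal U$ to a ball of radius $2\varepsilon/s$. If $c_0$ is small enough, then

$$(2\varepsilon/s)^2\le64\cdot513\,a^{-2}c_0\kappa p^2\le d/100.$$

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. So a ball of radius $\sqrt d/10$ has Gaussian measure at most $(\sqrt e/10)^d<0.17$.

Average over the replies and the seed. By Lemma 4.6(b), the probability that $\mathcal G$ occurs and $\bar X$ is an $\varepsilon$-solution is at most $0.17$. Hence, for some $\omega\in\mathcal G$, the success probability is at most $0.17/0.9<1/5$. □

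### 4.4 Query Complexity

We now combine the two bounds.

**Theorem 4.8** (Query Complexity). *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$ and $2\le\ell\le p\le n$, in the model of §2.2.*

*(a) For pair queries,*

$$c_1\,\ell\min\Big\{\ell,\,1+\frac{p^2}{n\varepsilon^2}\Big\}\le\mathsf T_2(\varepsilon)\le\frac{c_2\,\ell}{\varepsilon^4}\min\Big\{\ell,\,1+\frac{p^2}{n\varepsilon^4}\Big\}.$$

*(b) For single-block queries, if $n\ge2p$,*

$$c_1\,\ell\min\Big\{p,\,1+\frac{p^2}{n\varepsilon^2}\Big\}\le\mathsf T_1(\varepsilon)\le\frac{c_2\,\ell}{\varepsilon^4}\Big(1+\frac{p^2}{n\varepsilon^4}\Big).$$

*In particular, up to factors depending only on $\varepsilon$, the complexity is $\ell\min\{\ell,1+p^2/n\}$ in (a) and $\ell(1+p^2/n)$ in (b).*

*The upper bounds remain valid for methods that start at $X^0$, stay feasible, and in each iteration query the current point once and alter only the queried columns.*

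*Proof. Lower bounds.* We apply Theorem 4.7 with $\kappa=\frac12$. Suppose that an algorithm makes $T$ queries, where $T$ is below the stated bound.

A pair of blocks has at most $4p/\ell$ columns. In (a), the queries therefore contain at most $8Tp^2/\ell^2\le8c_1p^2$ pairs of columns, and

$$Q\le4Tp/\ell\le4c_1\min\{p^2,\,p+p^3/(n\varepsilon^2)\}.$$

So (i) and (ii) hold if $c_1$ is small. In (b), the same bound on $Q$ holds. The number of pairs of columns that lie within a block is at most $\frac p2(\lceil p/\ell\rceil-1)\le\frac1\ell\binom p2$, so (i) holds as well.

*Upper bounds.* Lemma 4.2 and Proposition 4.3 give (b), since Algorithm 1 makes $\ell$ queries per iteration and $\nu=\mathcal O(1+p^2/(n\varepsilon^4))$.

The $\binom\ell2$ pair queries at $X$ determine $g=\mathcal P_X(\widetilde\nabla f(X))$. By (3), this direction satisfies the hypotheses of Proposition 4.3 with $\nu=1$. Hence $\mathsf T_2=\mathcal O(\ell^2\varepsilon^{-4})$ for all $n\ge p$. If $n<2p$, then $p^2/n>\ell/2$, and this proves (a). If $n\ge2p$, we also use $\mathsf T_2\le\mathsf T_1$.

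Finally, Proposition 3.1 carries each method from one query point to the next. It takes $\mathcal O(\ell)$ updates for Algorithm 1 and $\mathcal O(\ell^2)$ for the method that queries all pairs. This changes the counts by a constant factor. □

RSSM samples from all pairs of blocks. The last result shows that none of them can be left out.

**Corollary 4.9** (Every Pair Is Needed). *Suppose that all blocks have size $p/\ell$, and let $0<\varepsilon\le c_0/\ell$. Consider an algorithm that may query any single block and any pair of blocks except $C_1\cup C_2$. If it returns an $\varepsilon$-solution with probability at least $2/3$ on every instance, then it needs $\Omega(p^2/(n\ell^3))$ queries. For fixed $\ell$ and $n=\mathcal O(p)$, this grows linearly in $p$.*

*Proof.* At least $p^2/\ell^2$ pairs of columns are never queried together, so (i) holds with $\kappa=\ell^{-2}$. Since $p^3/n\le p^2$, Theorem 4.7 forces $Q>c_0\ell^{-4}p^3/n$ on some run. Each query contributes at most $2p/\ell$ to $Q$. □

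## 5 Conclusion

At fixed small accuracy, we have determined how the complexity of the oracle behind RSSM depends on $n$, $p$ and $\ell$. With unprojected partial Euclidean subgradients, $\ell$ queries give a full subgradient, so $\mathcal O(\ell\varepsilon^{-4})$ queries always suffice. The additional factor $\min\{\ell,1+p^2/n\}$ is therefore due to the projection onto the submanifold block. On sufficiently tall manifolds, curvature returns the information that this projection removes.

Three questions remain open. The powers of $\varepsilon$ in Theorem 4.8 do not match. The single-block complexity for $p<n<2p$ is not determined. We also do not know whether the lower bounds persist without the condition on the objective value in Definition 2.2.

## A A Technical Lemma

**Lemma A.1.** *Let $f\in\mathcal F$ and $X\in\mathrm{St}(n,p)$. On the subspace $\{Z:X^\top Z=0\}$, the function $f\circ\mathrm{Retr}_X$ is $2$-Lipschitz and $10$-weakly convex.*

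*Proof.* Put $M=X+Z$, so that $M^\top M\succeq I$. For $t\ge0$, let

$$R=(t^2I+M^\top M)^{-1},\qquad F=MR,\qquad\Psi=I-FM^\top,\qquad u=(1+t^2)^{-1/2}.$$

Then $\mathrm{Retr}_X(Z)=\frac2\pi\int_0^\infty F\,dt$. The singular value decomposition of $M$ gives $\|R\|_{\mathsf{op}}\le u^2$, $\|F\|_{\mathsf{op}}\le u$ and $\|\Psi\|_{\mathsf{op}}\le1$.

Differentiating with respect to $Z$ in a direction $E$, we get

$$R'=-RE^\top F-F^\top ER,\qquad F'=\Psi ER-FE^\top F,\qquad\Psi'=-\Psi EF^\top-FE^\top\Psi.$$

Their norms are at most $2u^3\|E\|$, $2u^2\|E\|$ and $2u\|E\|$, respectively. Hence

$$\|F''\|=\|\Psi'ER+\Psi ER'-F'E^\top F-FE^\top F'\|\le8u^3\|E\|^2.$$

We have $\int_0^\infty u^2\,dt=\pi/2$ and $\int_0^\infty u^3\,dt=1$. So the first and second derivatives of $\mathrm{Retr}_X$ in the direction $E$ have norms at most $2\|E\|$ and $6\|E\|^2$. The first bound gives the Lipschitz constant.

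For $\xi\in\partial f(\mathrm{Retr}_X(Z))$, weak convexity of $f$ and Taylor's formula now give

$$f(\mathrm{Retr}_X(Z+E))\ge f(\mathrm{Retr}_X(Z))+\langle\xi,D\mathrm{Retr}_X(Z)[E]\rangle-3\|E\|^2-2\|E\|^2.$$

Thus $f\circ\mathrm{Retr}_X+5\|\cdot\|^2$ has a supporting affine function at every point, and so it is convex. □
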